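# Gaussian process classification of failures: optimal rates without tuning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A computer model either fails or succeeds at each input of $[0,1]^d$, $d\ge2$, and the feasible set is learned by conditioning a Gaussian process on the observed signs. We show that this classifier adapts to the regularity of the feasible set even when its prior is fixed. For $n$ independent uniform inputs and a Matérn covariance with $1/2\le\nu<d+3/2$, it attains the minimax rate $n^{-\beta/(\beta+d-1)}$, with no logarithmic factor, simultaneously for nondegenerate boundaries of every smoothness $1\le\beta<\nu+(d-1)/2$. The mean and length scales may be selected from the data in any way within a compact set. For $\nu>1$, the upper end of this range is sharp. With fixed parameters and a likelihood that allows label flips, the same rates hold for all $\nu\ge1/2$. We then exhibit one stationary covariance for which the classifier satisfies an oracle inequality for every Borel feasible set. It is minimax up to logarithms for all $\beta\ge1$, and also for convex sets containing a ball of fixed radius. Finally, we bound the number of wrongly predicted outcomes along sequential designs.

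## 1 Introduction

In optimization under crash constraints, a simulation at $x\in D=[0,1]^d$ succeeds only if $x$ lies in an unknown set $A$. Bachoc, Helbert and Picheny [5] model $A$ as $\{Z>0\}$, where $Z$ is a Gaussian process (GP) conditioned on the observed signs. They weight the expected improvement by the resulting probability of success, and prove convergence when the problem is drawn from the prior. They argue that sign conditioning suits deterministic failures, and report that the parameters of $Z$ are hard to estimate. This raises two questions. How well does the classifier learn a fixed set $A$, and how much does the choice of covariance matter?

Experience with regression suggests that it matters a great deal. A fixed Matérn prior of regularity $\nu$ gives the rate $n^{-\min(\nu,\beta)/(2\nu+d)}$ for a function of regularity $\beta$ [25], which is minimax only when $\nu=\beta$. Lower bounds of this type appear in [7]. The known remedies include a hyperprior [24] and heavy tails [2]. Gaussian priors also adapt poorly to spatially varying regularity [3].

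For sets with a boundary of smoothness $\beta$, the minimax rate is $n^{-\beta/(\beta+d-1)}$ [11, 15]. Adaptive or nearly optimal estimators have been built by aggregation [21], recursive partitions [8, 19] and neural networks [10]. The closest Bayesian results are those of Li and Ghosal [12] and Syring and Martin [20], for noisy images. They place a hierarchical prior on the radial function of a star-shaped set and obtain the rate up to logarithms. Thresholded Gaussian fields are known in inverse problems as level set priors [9]. Afkham et al. [1] prove convergence rates for a smoothed threshold and a prior rescaled with the noise level. We know of no result showing that a fixed thresholded GP is adaptive.

We make two main contributions. The first is that a fixed Matérn process conditioned on signs is exactly rate optimal over a whole interval of boundary smoothness, with no assumption on the topology of $A$. This holds for uniform designs and $1/2\le\nu<d+3/2$, which includes $\nu=3/2$ and $\nu=5/2$ in every dimension $d\ge2$. The second is that one explicit stationary covariance competes with all dyadic partitions carrying polynomial boundaries. Up to logarithms, it adapts both to arbitrarily high smoothness and to the uneven curvature of convex sets.

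Both results rest on the fact that a set does not determine its latent function. Among all functions with the required signs, we construct one that the prior finds likely.

Section 2 describes the model. Section 3 treats Matérn covariances, Section 4 gives the oracle inequality, and Section 5 considers sequential designs. Section 6 concludes, and Appendix A contains the proofs.

## 2 The classification model

### 2.1 Conditioning on signs

Throughout, $d\ge2$ and $n\ge3$. Let $A\subset D$ be a Borel set and put $\sigma=2\cdot\mathbf 1_A-1$. Unless stated otherwise, $X_1,\dots,X_n$ are independent and uniform on $D$, and we observe $\sigma(X_i)$. We write $\mathbf P,\mathbf E$ for the law of the data and $\mathbb P,\mathbb E$ for the prior, with the data held fixed.

Let $Z$ be a continuous GP on $D$, and let
$$\mathcal V_n=\{z\in C(D):\ \mathbf 1_{z(X_i)>0}=\mathbf 1_A(X_i),\ i\le n\}.$$
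The likelihood and the non-failure probability of [5] are
$$\mathcal L_n=\mathbb P(Z\in\mathcal V_n),\qquad \mathrm P_{\rm nf}(x)=\mathbb P(Z(x)>0\mid Z\in\mathcal V_n).$$
With $\operatorname{err}(z)=\operatorname{vol}(A\,\triangle\,\{x\in D:z(x)>0\})$, our loss is
$$R_n=\int_D|\mathrm P_{\rm nf}-\mathbf 1_A|=\mathbb E[\operatorname{err}(Z)\mid Z\in\mathcal V_n].$$
By Markov's inequality, a bound on $\mathbf ER_n$ is also a posterior contraction rate. Moreover, the set $\{\mathrm P_{\rm nf}>1/2\}$ differs from $A$ by a volume of at most $2R_n$.

### 2.2 From the likelihood to the loss

The following lemma is a form of McAllester's PAC-Bayesian bound [16], which was applied to Gaussian orthant probabilities in [22].

**Lemma 1.** *Let $U_n=\mathbb E[e^{n\operatorname{err}(Z)}\mathbf 1_{Z\in\mathcal V_n}]$. Then $\mathbf EU_n\le1$ and $nR_n\le\log U_n+\log(1/\mathcal L_n)$.*

Our main task is therefore to bound $\mathcal L_n$ from below.

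### 2.3 Feasible sets

For $\beta\ge1$, let $\mathcal S(\beta,L)$ be the class of sets $A=\{x\in D:h(x)>0\}$, where $h:\mathbb R^d\to\mathbb R$ satisfies two conditions.

- With $k=\lceil\beta\rceil-1$, the derivatives of $h$ of orders $0,\dots,k$ are bounded by $L$. Those of order $k$ are $(\beta-k)$-Hölder with constant $L$.
- For every $t>0$ and every axis-parallel cube $Q$ of side $r$,
$$\operatorname{vol}\{x\in D\cap Q:|h(x)|\le t\}\le L\,t\,r^{d-1}.\tag{1}$$

The nondegeneracy condition (1) holds for some $L$ whenever $h$ is $C^1$ and $\nabla h\ne0$ on $D\cap\{h=0\}$. The set $A$ may have several components and holes.

## 3 Convergence rates for Matérn covariances

Let $W$ be the centered stationary GP on $\mathbb R^d$ with unit variance and spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$, where $\nu\ge1/2$. For $\vartheta=(\mu,\theta)$ in a compact set $K\subset\mathbb R\times(0,\infty)^d$, let
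$$Z_\vartheta(x)=\mu+W(x_1/\theta_1,\dots,x_d/\theta_d).$$
We put
$$\beta_*=\nu+\frac{d-1}2,\qquad b=\min(\beta,\beta_*).$$
Unless stated otherwise, constants in this section depend only on $d,\nu,\beta,L,K$.

### 3.1 Prior mass and likelihood

**Proposition 1.** *Let $A\in\mathcal S(\beta,L)$ with $\beta\ne\beta_*$.*

1. *For all $\vartheta\in K$ and $\varepsilon\in(0,1]$,*
$$\mathbb P\big(\sigma Z_\vartheta>0\text{ on }D\cap\{|h|\ge\varepsilon\}\big)\ge\exp\big(-C\varepsilon^{-(d-1)/b}\big).$$
2. *If in addition*
$$\nu<d-1+5\beta/2,\tag{2}$$
*then $\mathbf E\sup_{\vartheta\in K}\log(1/\mathcal L_n(\vartheta))\le Cn^{(d-1)/(b+d-1)}$.*

For $\beta<\beta_*$, the exponent in part 1 has the order of the metric entropy of $\beta$-smooth boundaries [11]. Part 2 needs a further argument, because a single misclassified input close to the boundary excludes a path from $\mathcal V_n$.

The idea is as follows. To resolve the boundary at scale $\delta$, we use a latent function whose slope across the boundary is of order $\delta^{\nu-b}$. Fluctuations of $Z$ at that scale have size $\delta^\nu$, so they move the boundary by $\delta^b$. At distance $t\gg\delta$ from the boundary, we give the function size at least $t^\nu$, so that only fluctuations at scales above $t$ need to be controlled. The total cost is $\delta^{-(d-1)}$ rather than $\delta^{-d}$. The slope thus does the work usually assigned to a hyperparameter.

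### 3.2 Adaptation and its limit

**Theorem 1.** *Let $\nu\ge1/2$ and $\beta\ge1$ satisfy (2), with $\beta\ne\beta_*$. Then*
$$\sup_{A\in\mathcal S(\beta,L)}\mathbf E\sup_{\vartheta\in K}R_n(\vartheta)\le C\,n^{-b/(b+d-1)}.$$

Condition (2) holds for every $\beta\ge1$ when $\nu<d+3/2$. Since the supremum over $\vartheta$ is inside the expectation, the theorem covers the maximum likelihood plug-in of [5], restricted to $K$. No consistency of that estimator is needed.

**Theorem 2.**

1. *For $\beta\ge1$ and $L$ large enough, every estimator $\hat p$ satisfies*
$$\sup_{A\in\mathcal S(\beta,L)}\mathbf E\int_D|\hat p-\mathbf 1_A|\ge c\,n^{-\beta/(\beta+d-1)}.$$
2. *Let $\nu>1$ and $\beta>\beta_*$, and fix $\vartheta$. For every $A\in\mathcal S(\beta,L)$ with $0<\operatorname{vol}(A)<1$, there is $c_A>0$ such that, for large $n$,*
$$\mathbf ER_n(\vartheta)\ge c_A\,n^{-\beta_*/(\beta_*+d-1)}.$$

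Part 1 is the classical bound of [11, 15], restated for our class. It shows that Theorem 1 is minimax for $\beta<\beta_*$. Part 2 shows that the rate stops improving exactly at $\beta_*$, even for a half-space. For example, the Matérn $5/2$ classifier is minimax for all $1\le\beta<3$ when $d=2$, and for all $1\le\beta<9.5$ when $d=15$.

### 3.3 Random failures

Suppose now that we observe independent, identically distributed pairs $(X_i,I_i)$, with $X_i$ uniform, $I_i\in\{0,1\}$ and
$$\mathbf P(I_i\ne\mathbf 1_A(X_i)\mid X_i)\le q_0<1/2.$$
We use the likelihood in which each sign is flipped with probability $q\in(0,1/2)$ [17]. The posterior density with respect to the prior is proportional to
$$\exp\big(-\lambda\,\#\{i:\mathbf 1_{Z(X_i)>0}\ne I_i\}\big),\qquad\lambda=\log\frac{1-q}q.\tag{3}$$
Let $R_n^q$ be the posterior mean of $\operatorname{err}(Z)$.

**Theorem 3.** *Let $\nu\ge1/2$, $\beta\ge1$, $\beta\ne\beta_*$ and $0\le q_0<q<1/2$. For each fixed $\vartheta\in K$ and all $A\in\mathcal S(\beta,L)$, we have $\mathbf ER_n^q\le Cn^{-b/(b+d-1)}$, where $C$ also depends on $q_0$ and $q$.*

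## 4 One covariance for all feasible sets

In this section, $Z$ is the centered stationary GP with unit variance and spectral density
$$S(\omega)\propto\exp\big(-\log^2(1+|\omega|)\big).\tag{4}$$
For a closed dyadic cube $Q\subset D$, let $Q^*$ be the concentric cube of twice the side. Fix an integer $m\ge1$. It enters only the analysis, not the classifier.

We begin with a deterministic bound. Let $a>0$, and let $x_1,\dots,x_n\in D$ carry labels $\sigma_i\in\{-1,1\}$. Call $Q$ *simple* if some polynomial $P$ of degree at most $m$ satisfies
$$\sup_{Q^*}|P|\le1,\qquad \sigma_iP(x_i)\ge n^{-a}\ \text{ for all }x_i\in Q^*.$$

**Proposition 2.** *Suppose that the $x_i$ are at mutual distances at least $n^{-a}$, and let $N$ be the number of dyadic cubes that are not simple. For every $\eta>0$,*
$$\log(1/\mathcal L_n)\le C\big(N\log^{3d+2}n+n^\eta\big),\qquad C=C(d,m,a,\eta).$$

For a Borel set $A$, define
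$$e_A(Q)=\inf_{\deg P\le m}\operatorname{vol}\big(D\cap Q^*\cap(A\triangle\{P>0\})\big),\qquad \mathcal C_n(A)=\sum_{Q:\ \text{side}\ge1/n}\min\{1,n\,e_A(Q)\}.$$
Thus $\mathcal C_n(A)$ measures in how many cubes $n$ observations can distinguish $A$ from a set with polynomial boundary.

**Theorem 4.** *For the covariance (4), every Borel set $A\subset D$, every $m\ge1$ and every $\eta>0$,*
$$\mathbf ER_n\le C\,\frac{\mathcal C_n(A)\log^{3d+2}n+n^\eta}{n},\qquad C=C(d,m,\eta).$$

**Corollary 1.** *For the covariance (4):*

1. *for every $\beta\ge1$, uniformly over $A\in\mathcal S(\beta,L)$, we have $\mathbf ER_n\le Cn^{-\beta/(\beta+d-1)}\log^{3d+2}n$;*
2. *uniformly over convex sets $A\subset D$ containing a ball of radius $1/L$, we have $\mathbf ER_n\le Cn^{-2/(d+1)}\log^{3d+2}n$.*

*For large $L$, both rates are minimax up to the logarithmic factor.*

A convex set may have corners and edges, so its boundary is in general only Lipschitz. Part 2 nevertheless gives the rate of $\beta=2$. In this sense the stationary prior is spatially adaptive.

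## 5 Sequential designs

Let $x_1,\dots,x_n$ be chosen by any rule, for instance the expected feasible improvement of [5], and let the exact outcomes be observed. Call step $i$ a *surprise* if the posterior after $i-1$ steps gives probability at most $1/2$ to the event $\mathbf 1_{Z(x_i)>0}=\mathbf 1_A(x_i)$. In particular, every failure at a point with $\mathrm P_{\rm nf}\ge1/2$ is a surprise.

**Theorem 5.** *Let $A\in\mathcal S(\beta,L)$ and $n_\varepsilon=\#\{i:|h(x_i)|<\varepsilon\}$.*

1. *Take a fixed Matérn prior with $\nu\ge1/2$ and $\beta_*\ne\beta$, and the posterior (3). For all $\varepsilon\in(0,1]$, the number of surprises is at most $C(\varepsilon^{-(d-1)/b}+n_\varepsilon)$.*
2. *Take the covariance (4) with exact sign conditioning, and suppose that the $x_i$ are at mutual distances at least $n^{-a}$. For all $\varepsilon\in[n^{-a},1]$ and $\eta>0$, the number of surprises is at most*
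$$C\big\{(\varepsilon^{-(d-1)/\beta}+n_\varepsilon\log n)\log^{3d+2}n+n^\eta\big\}.$$

*The constants do not depend on $n$, $\varepsilon$ or the design.*

## 6 Conclusion

Conditioning on signs gives a Gaussian prior an adaptivity that it lacks in regression. For uniform designs and the usual Matérn regularities, the classifier of [5] is minimax over an interval of boundary smoothness, whichever parameters in a compact set are plugged in. The covariance (4) removes the upper limit on smoothness at a logarithmic cost.

Some cases remain open. At $\beta=\beta_*$, Theorem 1 applied with a smaller $\beta$ loses an arbitrarily small power of $n$. We do not know how far condition (2) can be relaxed for exact signs. Tensor-product Matérn covariances, used in the experiments of [5], are not covered. Finally, our results concern the exact posterior and its predictions of failure. They do not give a regret rate for the optimization algorithm.

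## A Proofs

The constants $c,C>0$ may change from line to line.

### A.1 Standard tools

Let $V$ be a centered Gaussian element of $C(D)$ with reproducing kernel Hilbert space $\mathbb H$. Let $\mathcal K,\mathcal K_1,\mathcal K_2,\dots$ be closed, convex and symmetric.

- **Shift inequality** (see [13]). For $f\in\mathbb H$, $\mathbb P(V\in f+\mathcal K)\ge e^{-\|f\|_{\mathbb H}^2/2}\,\mathbb P(V\in\mathcal K)$.
- **Anderson's inequality** [4]. For $f\in C(D)$, $\mathbb P(V+tf\in\mathcal K)$ is even in $t$ and nonincreasing in $|t|$.
- **Correlation inequality** [18]. $\mathbb P(V\in\bigcap_k\mathcal K_k)\ge\prod_k\mathbb P(V\in\mathcal K_k)$.

We also use Fernique's theorem: an almost surely finite measurable seminorm of a GP has a Gaussian tail. Combining a shift with a small ball bound is the method of [23].

For a stationary GP with spectral density $S$, we have $\|f|_D\|_{\mathbb H}^2\le C\int|\hat f|^2/S$. In the Matérn case, put $s=\nu+d/2$ and $W_\theta=Z_\vartheta-\mu$. Then $\|f|_D\|_{\mathbb H}\le C\|f\|_{H^s(\mathbb R^d)}$, uniformly over $K$.

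Suppose that $v$ is smooth and $|\partial^\alpha v|\le a_0r^{-|\alpha|}$ for $|\alpha|\le\lceil s\rceil$, where $r\le1$. Interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives
$$\|v\|_{H^s}\le Ca_0\,r^{-s}\operatorname{vol}(\operatorname{supp}v)^{1/2}.\tag{5}$$

**Proof of Lemma 1.** By Fubini's theorem, $\mathbf EU_n=\mathbb E[e^{n\operatorname{err}(Z)}(1-\operatorname{err}(Z))^n]\le1$. Jensen's inequality under the posterior gives $e^{nR_n}\le U_n/\mathcal L_n$. ∎

### A.2 A small ball of variable radius

Let $A\in\mathcal S(\beta,L)$, and note that $h$ is Lipschitz. For an integer $J\ge0$, put
$$\delta=2^{-J},\qquad\ell(x)=\max\{\delta,\min(1,|h(x)|)\}.$$

**Lemma 2.** *For any $x_1,\dots,x_k\in D$ and $\kappa_1,\dots,\kappa_k\in(0,1]$, with $k\ge0$,*
$$\mathbb P\big(|W_\theta|\le\ell^\nu\text{ on }D,\ \ |W_\theta(x_i)|\le\kappa_i\ell(x_i)^\nu\text{ for all }i\big)\ge e^{-C\delta^{1-d}}\prod_i\kappa_i.$$

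*Proof.* We first take $k=0$ and use chaining. Let $I_Q$ be tensor Lagrange interpolation of degree $p=\lceil\nu\rceil$ on the equispaced grid of the dyadic cube $Q$, whose side we denote by $r$. Let $Q'$ be the parent of $Q$, with $I_{D'}=0$. For each node $v$ of $Q$, put $\xi_{Q,v}=W_\theta(v)-I_{Q'}W_\theta(v)$. For $Q\ne D$, this functional annihilates polynomials of degree $p$, so
$$\operatorname{var}\xi_{Q,v}\le C\int\min\{1,(r|\omega|)^{2p+2}\}\,|\omega|^{-2\nu-d}\,d\omega\le Cr^{2\nu}.$$
The final bound also holds for $Q=D$. If $Q_0\supset Q_1\supset\cdots$ are dyadic cubes of successive levels containing $x$, telescoping and continuity give
$$|W_\theta(x)|\le C\sum_j\max_v|\xi_{Q_j,v}|.$$

Define
$$\ell_Q=\min_Q\ell,\qquad\rho_Q=r/\ell_Q,\qquad t_Q=c_0\,\ell_Q^\nu\min(\rho_Q^{-1},\rho_Q^{\nu/2}).$$
For $x\in Q$, we have $t_Q\le c_0\min\{\ell(x)^{\nu+1}/r,\ (\ell(x)r)^{\nu/2}\}$. Hence $\sum_jt_{Q_j}\le Cc_0\ell(x)^\nu$. For small $c_0$, the inequalities $|\xi_{Q,v}|\le t_Q$ therefore imply $|W_\theta|\le\ell^\nu$ on $D$.

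Since $t_Q/r^\nu=c_0\min(\rho_Q^{-1-\nu},\rho_Q^{-\nu/2})$, one-dimensional Gaussian bounds give
$$-\log\mathbb P(|\xi_{Q,v}|\le t_Q)\le C\min(\rho_Q^{1/2},\rho_Q^{d+1}).$$
By (1) and the Lipschitz property, at most $C2^{jd-\min(j,l)}$ cubes of side $2^{-j}$ satisfy $2^{-l}\le\ell_Q<2^{1-l}$. The correlation inequality then bounds $-\log\mathbb P(|W_\theta|\le\ell^\nu\text{ on }D)$ by
$$C\sum_{l=0}^J\Big(\sum_{j\le l}2^{j(d-1)}2^{(l-j)/2}+\sum_{j>l}2^{jd-l}2^{-(j-l)(d+1)}\Big)\le C\sum_{l=0}^J2^{l(d-1)}\le C\delta^{1-d}.$$
Here we used $d\ge2$.

We now add the point constraints one at a time. Let $\mathcal K$ be closed, convex and symmetric, with $|z(x)|\le u$ for all $z\in\mathcal K$. Write $W_\theta=V+W_\theta(x)f$, with $f$ deterministic and $V$ independent of $W_\theta(x)$. By Anderson's inequality, the density of $W_\theta(x)$ given $W_\theta\in\mathcal K$ is even and nonincreasing on $[0,\infty)$. It is supported in $[-u,u]$, so it gives mass at least $\kappa$ to $[-\kappa u,\kappa u]$. ∎

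### A.3 Construction of the latent function

We glue local polynomials in the manner of Whitney [26], with a stopping rule that depends on the data.

Fix a smooth $\varphi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. A *node of level* $j\ge0$ is a point $z\in D\cap2^{-j}\mathbb Z^d$. Put
$$\varphi_{j,z}(x)=\varphi(2^j(x-z)),\qquad Q_{j,z}=z+2^{-j}[-1,1]^d.$$
At each level, $\sum_z\varphi_{j,z}=1$ on $D$.

Let $T_z$ be the Taylor polynomial of $h$ at $z$, of degree $\lceil\beta\rceil-1$. There is $C_0\ge1$ such that, on $Q_{j,z}$, the function $h-T_z$ is bounded by $C_02^{-j\beta}$ and has Lipschitz constant at most $C_02^{-j(\beta-1)}$. Put $C_1=(2+2\sqrt d)C_0$.

Let $\mathcal X\subset D\cap\{h\ne0\}$ be finite, possibly empty. We classify the nodes of level $j$ as follows.

- The node $z$ is *far* if $|h|\ge2C_12^{-j}$ on $D\cap Q_{j,z}$, and *near* otherwise.
- A point of $\mathcal X\cap Q_{j,z}$ is *critical* for this node if $|h|\le2C_12^{-j\beta}$ at that point.
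- For $j<J$, let $B_j$ be the set of all near nodes. For $j\ge J$, let it be the set of near nodes with at least three critical points.

The set $B_j$ is empty for large $j$. For a near node, $|h|<C_22^{-j}$ on $Q_{j,z}$, for some constant $C_2$. By (1), there are at most $C2^{j(d-1)}$ near nodes of level $j$.

**Lemma 3.** *Let $\beta\ne\beta_*$ and $\kappa(x)=\min(1,|h(x)|/\delta^b)$. There is $g\in H^s(\mathbb R^d)$ such that*
$$\sigma g\ge2\kappa\ell^\nu\quad\text{on }\ E:=\mathcal X\cup\{x\in D:|h(x)|\ge2C_1\delta^b\},\tag{6}$$
$$\|g\|_{H^s}\le C\delta^{(1-d)/2}+C\delta^{\nu-b}\sum_{j\ge J}2^{j(\nu-\beta)}(\#B_j)^{1/2}.\tag{7}$$

*Proof.* **Local polynomials.** For far nodes and nodes of $B_j$, let $P_{j,z}=T_z$. Every other node has $j\ge J$ and at most two critical points. For such a node, obtain $P_{j,z}$ by adding to $T_z$ the affine function of least slope that equals $h-T_z$ at the critical points (zero if there are none). Its slope is at most $C_02^{-j(\beta-1)}$. In all cases,
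$$|P_{j,z}-h|\le C_12^{-j\beta}\quad\text{on }Q_{j,z}.\tag{8}$$
We claim that
$$\sigma P_{j,z}\ge|h|/2\quad\text{on }E\cap Q_{j,z},\text{ whenever }z\notin B_j.\tag{9}$$
For far nodes this follows from (8) and $\beta\ge1$. For the other nodes outside $B_j$, the polynomial equals $h$ at the critical points, and all remaining points of $E\cap Q_{j,z}$ satisfy $|h|\ge2C_12^{-j\beta}$.

**Gluing.** Let $u_0=1$ and $u_{j+1}=u_j\sum_{z\in B_j}\varphi_{j,z}$. Each factor takes values in $[0,1]$, so Leibniz's rule gives
$$|\partial^\alpha u_j|\le C_\alpha\Big(\sum_{i\le j}2^i\Big)^{|\alpha|}\le C'_\alpha2^{j|\alpha|}.$$
Define $G=\sum_z\varphi_{0,z}P_{0,z}+\sum_{j\ge0}v_j$, where
$$v_j=u_j\sum_{z\in B_j}\sum_{z'}\varphi_{j,z}\,\varphi_{j+1,z'}\,(P_{j+1,z'}-P_{j,z})$$
and $z'$ runs over the nodes of level $j+1$. On $D$, the sum telescopes to
$$G=\sum_j\sum_{z\notin B_j}u_j\varphi_{j,z}P_{j,z}.$$
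The weights are nonnegative and add up to $\sum_j(u_j-u_{j+1})=1$. By (9), $\sigma G\ge|h|/2$ on $E$.

If $\varphi_{j,z}\varphi_{j+1,z'}\not\equiv0$, the two cubes intersect in a box with sides comparable to $2^{-j}$. On this box, (8) and the equivalence of norms on polynomials give
$$|\partial^\alpha(P_{j+1,z'}-P_{j,z})|\le C2^{j(|\alpha|-\beta)}.$$
By bounded overlap, $v_j$ satisfies the same bounds. Its support has volume at most $C2^{-jd}\#B_j$, so (5) yields
$$\|G\|_{H^s}\le C+C\sum_j2^{j(\nu-\beta)}(\#B_j)^{1/2}.$$
The constant term and the terms with $j<J$ contribute at most
$$C+C\sum_{j<J}2^{j(\beta_*-\beta)}\le C\delta^{b-\beta_*}.$$

**Margin away from the boundary.** Define
$$w=\sum_{j=0}^J2^{-j\nu}u_j\sum_{z\text{ far}}\sigma(z)\varphi_{j,z}.$$
The $j$th term is supported on a set of volume at most $C2^{-j}$. By (5),
$$\|w\|_{H^s}\le C\sum_{j\le J}2^{j(d-1)/2}\le C\delta^{(1-d)/2}.$$
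For a far node, $\sigma$ is constant on $D\cap Q_{j,z}$, so $\sigma w\ge0$ on $D$.

If $x\in D$ and $|h(x)|\ge C_2\delta$, then $x$ lies in the cube of no near node of level $J$. The weights $u_j\varphi_{j,z}$ appearing in $w(x)$ then add up to one. Moreover, $u_j(x)>0$ implies $|h(x)|\le C2^{-j}$. Hence $\sigma w\ge c\,\ell^\nu$ at such points.

**Conclusion.** Take $g=C_3(\delta^{\nu-b}G+w)$ with $C_3$ large. At points of $E$ where $|h|\ge C_2\delta$, (6) follows from the bound on $w$. At the other points of $E$, we have $\ell\le C\delta$ and $\sigma\delta^{\nu-b}G\ge\delta^\nu\kappa/2$, which again gives (6). Finally, (7) follows from $\delta^{\nu-b}\delta^{b-\beta_*}=\delta^{(1-d)/2}$. ∎

### A.4 Proof of Proposition 1

The constant $\mu$ is the restriction to $D$ of a smooth compactly supported function. Hence $\|g-\mu\|_{\mathbb H}\le C(1+\|g\|_{H^s})$, uniformly over $K$.

For part 1, take $\mathcal X=\emptyset$ and the largest dyadic $\delta$ with $2C_1\delta^b\le\varepsilon$. Then $B_j=\emptyset$ for $j\ge J$, and $\kappa=1$ on $E$. By (6), the event $\{|Z_\vartheta-g|\le\ell^\nu\text{ on }D\}$ implies $\sigma Z_\vartheta>0$ on $E$. Its probability is at least $e^{-C\delta^{1-d}}$, by the shift inequality, Lemma 2 and (7).

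For part 2, take $\mathcal X=\{X_1,\dots,X_n\}$, on which $h\ne0$ almost surely. Let $\delta$ be the largest dyadic number with $n\delta^{b+d-1}\le1$. By (6), a path $z$ with $|z-g|\le\kappa\ell^\nu$ on $\mathcal X$ belongs to $\mathcal V_n$. Therefore
$$\sup_{\vartheta\in K}\log\frac1{\mathcal L_n(\vartheta)}\le C\|g\|_{H^s}^2+C\delta^{1-d}+\sum_{i=1}^n\log\frac1{\kappa(X_i)}.$$
By (1), the last sum has expectation
$$n\int_0^\infty\operatorname{vol}\{x\in D:|h(x)|<\delta^be^{-t}\}\,dt\le Ln\delta^b\le L\delta^{1-d}.$$

Again by (1), a node of level $j\ge J$ has on average at most
$$Cn2^{-j(\beta+d-1)}\le C2^{-(j-J)(\beta+d-1)}$$
critical points. A union bound over triples gives
$$\mathbf E\#B_j\le C2^{j(d-1)}2^{-3(j-J)(\beta+d-1)}.$$
Minkowski's inequality in (7), together with $\delta^{\beta-b}\le1$, now yields
$$(\mathbf E\|g\|_{H^s}^2)^{1/2}\le C\delta^{(1-d)/2}\Big(1+\sum_{k\ge0}2^{k(\nu-d+1-5\beta/2)}\Big).$$
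The series converges by (2). Since $\delta^{1-d}\le Cn^{(d-1)/(b+d-1)}$, the proof is complete. ∎

### A.5 Proof of Theorem 1

By Lemma 1, Proposition 1 and Jensen's inequality, it suffices to show that $\mathbf E\sup_\vartheta U_n(\vartheta)\le n^C$.

We first control $V_\vartheta=\operatorname{vol}\{x\in D:|Z_\vartheta(x)|\le\tau\}$, for a threshold $\tau$ chosen below. Let $x$ be at distance at least $r$ from points $y_1,\dots,y_k$, where $r\le1$. By (5), a bump equal to one at $x$ and zero at the $y_i$ has $\mathbb H$-norm at most $Cr^{-\nu}$. By the reproducing property, the standard deviation of $Z_\vartheta(x)$ given the $Z_\vartheta(y_i)$ is at least $cr^\nu$.

Now $\mathbb EV_\vartheta^n$ is the probability that $|Z_\vartheta|\le\tau$ at $n$ independent uniform points. Conditioning successively gives
$$\mathbb EV_\vartheta^n\le(Cnr^d+C\tau r^{-\nu})^n.$$
With $r=cn^{-2/d}$ and $\tau=cr^\nu/n$, this is at most $(en)^{-n}$. Hence $\mathbb P(V_\vartheta>1/n)\le e^{-n}$, and $\mathbb Ee^{nV_\vartheta}\le e+1$.

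Build all the $Z_\vartheta$ from the same $W$. On a fixed box, the Hölder seminorm of $W$ of order $1/4$ is at most $Cn$, outside an event of probability $e^{-n}$. There is thus a deterministic net $K'\subset K$ of size at most $n^C$ such that, outside this event, $\|Z_\vartheta-Z_{\vartheta'}\|_\infty\le\tau$ for each $\vartheta\in K$ and its nearest point $\vartheta'\in K'$.

Put $F_{\vartheta'}=\{x\in D:\sigma Z_{\vartheta'}<-\tau\}$. Outside the exceptional event, $\operatorname{err}(Z_\vartheta)\le\operatorname{vol}(F_{\vartheta'})+V_{\vartheta'}$, and $Z_\vartheta\in\mathcal V_n$ implies that no $X_i$ lies in $F_{\vartheta'}$. Consequently,
$$\sup_\vartheta U_n(\vartheta)\le1+\sum_{\vartheta'\in K'}\mathbb E\Big[e^{n\operatorname{vol}(F_{\vartheta'})+nV_{\vartheta'}}\prod_i\mathbf 1_{X_i\notin F_{\vartheta'}}\Big].$$
The expectation of the right side is at most $1+(e+1)\#K'$. ∎

### A.6 Proof of Theorem 2

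**Part 1.** Write $x=(x',x_d)$ and consider the sets
$$\Big\{x\in D:\ x_d>\tfrac12+c\,\delta^\beta\sum_k\tau_k\psi\big((x'-z_k)/\delta\big)\Big\},\qquad\tau_k\in\{0,1\}.$$
Here the bumps are smooth, nonnegative and disjointly supported in $[0,1]^{d-1}$, and their number is of order $\delta^{1-d}$. These sets lie in $\mathcal S(\beta,L)$ for large $L$.

Take $\delta\asymp n^{-1/(\beta+d-1)}$ and $c$ small. Changing $\tau_k$ changes the set on a region $E_k$ of volume between $c'/n$ and $1/(2n)$. With probability at least $1/2$, no input falls in $E_k$, and the data then do not depend on $\tau_k$. The risk averaged over $\tau$ is thus at least $\sum_k\operatorname{vol}(E_k)/4\ge c''\delta^\beta$.

**Part 2.** We need a converse to the prior mass bound.

**Lemma 4.** *Let $\nu>1$, fix $\vartheta$, and let $A$ be any Borel set with $0<\operatorname{vol}(A)<1$. There is $c>0$ such that, for small $\varepsilon$,*
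$$\mathbb P(\operatorname{err}(Z_\vartheta)\le\varepsilon)\le\exp(-c\,\varepsilon^{-(d-1)/\beta_*}).$$

*Proof.* Color a dyadic cube of side $r$ black if $A$ fills at least half of it, and white otherwise. By the Lebesgue density theorem, the proportion of black cubes tends to $\operatorname{vol}(A)$ as $r\to0$. By the Efron–Stein inequality, a proportion bounded away from zero of the rows in some coordinate direction contain both colors. Each such row contains two adjacent cubes of different colors.

Keeping a fixed fraction of these pairs, we obtain $N\ge cr^{1-d}$ boxes $T_k$ with two properties. Both $A$ and its complement have volume at least $r^d/2$ in each $T_k$. There are also disjointly supported bumps $\psi_k=\psi((\cdot-z_k)/r)$ equal to one on $T_k$.

The interpolation used for (5) gives $\|\sum_ka_k\psi_k\|_{\mathbb H}\le Cr^{-\nu}(\sum_ka_k^2)^{1/2}$. So, for small $c_0$, the covariance of $Z_\vartheta$ minus $c_0^2r^{2\nu}\sum_k\psi_k\otimes\psi_k$ is positive semidefinite. We may therefore write
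$$Z_\vartheta=Z'+c_0r^\nu\sum_k\xi_k\psi_k,$$
where the $\xi_k$ are independent standard Gaussian variables, independent of the GP $Z'$. Since $\nu>1$, the paths are $C^1$. By Anderson's inequality and Fernique's theorem, $Z'$ is $\sqrt N$-Lipschitz outside an event of probability $Ce^{-cN}$. Condition on such a path.

Let $e_k(t)=\operatorname{vol}(T_k\cap(A\triangle\{Z'+t>0\}))$. Suppose that $t<t'$ and $e_k(t),e_k(t')\le v\le r^d/4$. The truncation of $Z'$ to $[-t',-t]$ takes each endpoint value on a volume at least $r^d/4$ of $T_k$. Its gradient vanishes almost everywhere outside $\{-t'<Z'<-t\}$. This set has volume at most $2v$ in $T_k$, because each of its points is misclassified by $Z'+t$ or by $Z'+t'$. The $L^1$ Poincaré inequality on $T_k$ gives
$$(t'-t)\,r^d\le Cr\sqrt N\,v.$$

Choose $v=c_1r^{\nu+d-1}/\sqrt N$ with $c_1$ small. The events $\{e_k(c_0r^\nu\xi_k)\le v\}$ are then conditionally independent, each of probability at most $1/16$. If $\operatorname{err}(Z_\vartheta)\le Nv/2$, at least half of them occur, which has probability at most $2^N16^{-N/2}=2^{-N}$. Since $Nv/2\ge cr^{\beta_*}$, a choice $r\asymp\varepsilon^{1/\beta_*}$ proves the lemma. ∎

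Condition (2) holds when $\beta>\beta_*$. By Proposition 1 and Markov's inequality, with probability at least $1/2$,
$$\mathcal L_n\ge\exp(-Cn^{(d-1)/(\beta_*+d-1)}).$$
Take $\varepsilon=c_2n^{-\beta_*/(\beta_*+d-1)}$ with $c_2$ small. On this event and for large $n$, Lemma 4 gives $\mathbb P(\operatorname{err}(Z_\vartheta)\le\varepsilon)\le\mathcal L_n/2$. Hence $R_n\ge\varepsilon/2$ there. ∎

### A.7 Proof of Theorem 3

We use the usual argument for Gibbs posteriors, as in [20]. Let $\Delta(z)$ be the number of labels that disagree with $\mathbf 1_{z>0}$, minus the number that disagree with $\mathbf 1_A$. Put
$$\gamma=1-q_0e^\lambda-(1-q_0)e^{-\lambda}=(q-q_0)(e^\lambda-e^{-\lambda})>0.$$
For fixed $z$, we have $\mathbf Ee^{-\lambda\Delta(z)}\le e^{-\gamma n\operatorname{err}(z)}$ and $\mathbf E\Delta(z)\le n\operatorname{err}(z)$. Jensen's inequality gives
$$\gamma nR_n^q\le\log\mathbb Ee^{\gamma n\operatorname{err}(Z)-\lambda\Delta(Z)}-\log\mathbb Ee^{-\lambda\Delta(Z)}.$$
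The first term has nonpositive expectation. In the second, restrict the integral to the event of Proposition 1, part 1, on which $\operatorname{err}(Z)\le L\varepsilon$, and apply Jensen's inequality again. This yields
$$\gamma n\,\mathbf ER_n^q\le C\varepsilon^{-(d-1)/b}+\lambda Ln\varepsilon.$$
Take $\varepsilon=n^{-b/(b+d-1)}$. ∎

### A.8 Proof of Proposition 2

**The norm of a local polynomial.** Fix a nonnegative bump of Gevrey order $3/2$, equal to one on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. The Fourier transform of its product with any fixed monomial is $O(e^{-|y|^{1/2}})$. For a dyadic cube $Q$ of side $e^{-t}$, let $\varphi_Q$ be the rescaled bump, equal to one on $Q$ and supported in $Q^*$.

Let $\deg P\le m$ and $\sup_{Q^*}|P|\le1$. Put $v=\log(1+|y|)$, so that $\log(1+e^t|y|)\le t+v$. Substituting $\omega=e^ty$ gives
$$\|\varphi_QP\|_{\mathbb H}^2\le C\int\exp\big((t+v)^2-2|y|^{1/2}\big)\,dy.$$
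We have $2tv-|y|^{1/2}\le4t\log(1+4t)$, and $\exp(v^2-|y|^{1/2})$ is integrable. Hence
$$\|\varphi_QP\|_{\mathbb H}\le B(t):=C\exp\big(t^2/2+2t\log(1+4t)\big).\tag{10}$$

**A small ball on a small cube.** We claim that, for an integer $u\ge1$ and a cube $T\subset D$ of side at most $e^{-u}$,
$$\mathbb P\big(\sup_T|Z|\le e^{-u^2/2+C_4u}\big)\ge e^{-Cu^{d+2}}.\tag{11}$$
By (4),
$$\int|\omega|^{2k}S(\omega)\,d\omega\le C\int_0^\infty e^{(2k+d)v-v^2}dv\le Ce^{(k+d/2)^2}.$$
The embedding $H^d(D)\subset C(D)$ then gives $\mathbb E\sup_D|\partial^\alpha Z|\le e^{u^2/2+Cu}$ for $|\alpha|=u$.

Expand $Z$ to order $u-1$ at the center of $T$. Since $\sum_\alpha1/\alpha!=e^d$, the supremum of the remainder on $T$ has expectation at most $e^de^{-u^2}e^{u^2/2+Cu}$. With probability at least $1/2$, it is at most twice this bound.

The expansion involves at most $u^d$ derivatives at the center, each of standard deviation at most $e^{Cu^2}$. Each is bounded by $e^{-u^2/2}$ in absolute value with probability at least $e^{-Cu^2}$. When all are, the Taylor polynomial is bounded by $e^{d-u^2/2}$ on $T$. The correlation inequality gives (11).

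**The partition.** If $Q$ has side less than $n^{-a}/(2\sqrt d)$, then $Q^*$ contains at most one input, so $Q$ is simple. The maximal simple cubes therefore form a tiling $\mathcal T$ of $D$. Their sides are at least $cn^{-a}$, and
$$\#\mathcal T\le\min(1+2^dN,\ Cn^{ad}).$$
For $Q\in\mathcal T$ of side $e^{-t}$, let $P_Q$ be a polynomial showing that $Q$ is simple. Put
$$a_Q=\frac1{\#\mathcal T\,B(t)},\qquad g=\sum_{Q\in\mathcal T}a_Q\varphi_QP_Q.$$
By (10), $\|g\|_{\mathbb H}\le1$. Every term of $\sigma_ig(x_i)$ is nonnegative, so $\sigma_ig(x_i)\ge a_Qn^{-a}$ for $x_i\in Q$. The shift and correlation inequalities give
$$\mathcal L_n\ge e^{-1/2}\prod_{Q\in\mathcal T}\mathbb P\big(\sup_Q|Z|\le a_Qn^{-a}/2\big).\tag{12}$$

We have $a_Qn^{-a}/2\ge e^{-t^2/2-M}$, where $M=2t\log(1+4t)+C\log n$. Take $u=\lceil\sqrt{t^2+2M}+2C_4\rceil$, so that $u^2/2-C_4u\ge t^2/2+M$. Split $Q$ into $\lceil e^{u-t}\rceil^d$ equal cubes. By (11) and the correlation inequality, the factor of $Q$ in (12) has negative logarithm at most $Ce^{d(u-t)}u^{d+2}$. Here
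$$u\le C\log n,\qquad u-t\le\min(M/t,\sqrt{2M})+C.$$

If $t\ge\eta\log n/(2d)$, then $M/t\le2\log\log n+C$, and the cost of $Q$ is at most $C\log^{3d+2}n$. There are at most $n^{\eta/2}$ other cubes in $\mathcal T$, since each has volume at least $n^{-\eta/2}$. Each of them costs at most $\exp(C\sqrt{\log n\log\log n})\le Cn^{\eta/2}$. Summing over $\mathcal T$ proves the proposition. ∎

### A.9 Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Take $a=2m$. The Remez inequality of [6] states that, if $\deg P\le m$ and $\sup_{Q^*}|P|=1$, then
$$\operatorname{vol}\{x\in Q^*:|P(x)|\le\tau\}\le C\tau^{1/m}\operatorname{vol}(Q^*).$$
If $Q$ is not simple, then for each such $P$ some input in $Q^*$ is misclassified or satisfies $|P|<n^{-a}$. Taking the infimum over $P$ gives
$$\mathbf P(Q\text{ is not simple})\le\min\{1,ne_A(Q)\}+Cn^{-1}\operatorname{vol}(Q^*).$$
We use this for sides at least $1/n$.

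For a smaller side $r$, we use that a non-simple cube has two inputs in $Q^*$. The expected number of such cubes is at most $Cn^2r^d$, and the sum over dyadic $r<1/n$ is bounded. Hence $\mathbf EN\le\mathcal C_n(A)+C$.

The inputs are $n^{-a}$-separated outside an event of probability at most $Cn^{2-ad}\le Cn^{-2}$, on which we use $R_n\le1$. Otherwise, Lemma 1 gives $nR_n\le U_n+\log(1/\mathcal L_n)$, and Proposition 2 concludes. ∎

**Proof of Corollary 1.** Suppose that, for each dyadic side $r$,
$$\#\{Q:e_A(Q)>0\}\le Cr^{1-d},\qquad\sum_Qe_A(Q)\le Cr^\beta,\tag{13}$$
where $Q$ runs over the cubes of side $r$. Then
$$\mathcal C_n(A)\le C\sum_r\min(r^{1-d},nr^\beta)\le Cn^{(d-1)/(\beta+d-1)},$$
and Theorem 4 applies with a small $\eta$. It remains to check (13).

*Smooth sets.* Take $m=\lceil\beta\rceil$. We have $e_A(Q)=0$ unless $h$ vanishes somewhere in $D\cap Q^*$, and by (1) there are at most $Cr^{1-d}$ such cubes. On $Q^*$, a Taylor polynomial of $h$ can have the wrong sign only where $|h|\le Cr^\beta$. Bounded overlap and (1) give (13).

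*Convex sets.* Take $m=1$ and $\beta=2$. We may assume that $r$ is small. Place the origin at the center of the inner ball, and let $p$ be the gauge of $A$. It is convex, $L$-Lipschitz and positively homogeneous, with $p(x)\ge|x|/\sqrt d$. Every cube with $e_A(Q)>0$ lies in the shell $\Sigma=\{|p-1|\le Cr\}$, whose volume is at most $Cr$. This gives the first bound in (13).

Let $R=2\sqrt d\,r$, and let $F_R(y)\ge0$ be the mean of $p$ over the ball $B(y,2R)$, minus $p(y)$. For $y\in Q\subset\Sigma$, let $l_y$ be a linear function supporting $p$ at $y$. Its slope is at least $1/\sqrt d$. The function $p-l_y$ is convex and nonnegative. Its value at $x\in Q^*$ is at most its mean over $B(x,R)\subset B(y,2R)$, hence at most $2^dF_R(y)$. The half-space $\{l_y<1\}$ thus shows that $e_A(Q)\le Cr^{d-1}F_R(y)$. Averaging over $y\in Q$ and summing gives
$$\sum_Qe_A(Q)\le Cr^{-1}\int_\Sigma F_R.$$

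By convexity, $F_R$ is nondecreasing in $R$. So $F_R(ty)=tF_{R/t}(y)\ge F_R(y)/2$ for $t\in[1/2,1]$. There are at least $c/r$ disjoint dilates $t\Sigma$ with such $t$, all contained in a fixed ball. Let $\chi\ge0$ be a smooth cutoff equal to one on that ball, and let $k_R$ be the uniform density on $B(0,2R)$. Then
$$r^{-1}\int_\Sigma F_R\le C\int\chi F_R=C\int p\,(\chi*k_R-\chi)\le Cr^2,$$
which completes (13).

*Lower bounds.* The first is Theorem 2, part 1. For the second, apply the same argument to a ball from which an arbitrary subfamily of disjoint caps is removed. There is room for order $n^{(d-1)/(d+1)}$ caps of volume $c/n$. ∎

### A.10 Proof of Theorem 5

Part 1 follows from the weighted majority argument [14]. The prior expectation of the weight (3) equals one before any observation and never increases. Each surprise multiplies it by at most $(1+e^{-\lambda})/2$. By Proposition 1, part 1, its final value is at least $\exp(-C\varepsilon^{-(d-1)/b}-\lambda n_\varepsilon)$. Taking logarithms gives the bound.

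For part 2, $\mathcal L_n$ is the product of the successive predictive probabilities of the observed outcomes. So there are at most $\log_2(1/\mathcal L_n)$ surprises. Apply Proposition 2 with $m=\lceil\beta\rceil$ and a sufficiently large exponent $a'\ge a$.

A cube is simple if $h$ has no zero in $D\cap Q^*$. Hence at most $C\varepsilon^{-(d-1)/\beta}$ cubes of side greater than $c\,\varepsilon^{1/\beta}$ are not simple.

On the enlargement $Q^*$ of a smaller cube, a Taylor polynomial approximates $h$ within $\varepsilon/2$. After normalization, it has margin at least $c\,\varepsilon\ge n^{-a'}$ at all inputs with $|h|\ge\varepsilon$. The cube is therefore simple unless $Q^*$ contains one of the $n_\varepsilon$ remaining inputs. Non-simple cubes have side at least $cn^{-a}$, so each of these inputs accounts for at most $C\log n$ of them. Thus $N\le C(\varepsilon^{-(d-1)/\beta}+n_\varepsilon\log n)$, as required. ∎

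## References

[1] B. M. Afkham, K. Knudsen, A. K. Rasmussen, and T. Tarvainen. A Bayesian approach for consistent reconstruction of inclusions. arXiv:2308.13673, 2023.

[2] S. Agapiou and I. Castillo. Heavy-tailed Bayesian nonparametric adaptation. *Annals of Statistics*, 52, 2024.

[3] S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*, 30, 2024.

[4] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6, 1955.

[5] F. Bachoc, C. Helbert, and V. Picheny. Gaussian process optimization with failures: classification and convergence proof. *Journal of Global Optimization*, 78, 2020.

[6] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

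[7] I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2, 2008.

[8] D. L. Donoho. Wedgelets: nearly minimax estimation of edges. *Annals of Statistics*, 27, 1999.

[9] M. A. Iglesias, Y. Lu, and A. M. Stuart. A Bayesian level set method for geometric inverse problems. *Interfaces and Free Boundaries*, 18, 2016.

[10] K. Kim and I. Ohn. Rate-optimal neural boundary detection from unlabeled noisy images. arXiv:2606.00715, 2026.

[11] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[12] M. Li and S. Ghosal. Bayesian detection of image boundaries. *Annals of Statistics*, 45, 2017.

[13] W. V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. In *Handbook of Statistics*, volume 19, 2001.

[14] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

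[15] E. Mammen and A. B. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics*, 23, 1995.

[16] D. A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37, 1999.

[17] M. Opper and O. Winther. Gaussian processes for classification: mean-field algorithms. *Neural Computation*, 12, 2000.

[18] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48, 2014.

[19] C. Scott and R. D. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 52, 2006.

[20] N. Syring and R. Martin. Robust and rate-optimal Gibbs posterior inference on the boundary of a noisy image. *Annals of Statistics*, 48, 2020.

[21] A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32, 2004.

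[22] G. Valle-Pérez, C. Q. Camargo, and A. A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. In *International Conference on Learning Representations*, 2019.

[23] A. W. van der Vaart and J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Annals of Statistics*, 36, 2008.

[24] A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics*, 37, 2009.

[25] A. W. van der Vaart and J. H. van Zanten. Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research*, 12, 2011.

[26] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, 36, 1934.
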